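# Exact Almost Sure Asymptotics of Unregularized Reinforcement in Generic Zero-Sum Games of Two Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-sum game with average payoff is considered, in which each player observes and controls his own finite ergodic Markov chain. Transitions and payoffs are unknown. Both players apply the Erev–Roth urn rule to their pure stationary policies, with no regularization and no tuned parameters. For every pair of such chains and almost every payoff function, the current strategies are shown to converge with probability one to the equilibrium in stationary strategies. If this equilibrium is not pure, the error after $n$ rounds is determined to leading order. It equals $(\ln n)^{-1/2}$ times a sum of oscillations in $\ln n$. Every mode is present with probability one, and its frequency and amplitude are explicit functions of the game and of the limiting mixture of policies. The same law holds for almost every terminal payoff in finite multistage games whose private signals have full support.

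**Keywords:** Zero-sum stochastic game; controlled Markov chains; reinforcement; urn process; almost sure convergence rate.

## 1 Introduction

When each player steers his own Markov chain and only the payoff is shared, the search for a stationary equilibrium is a bilinear saddle-point problem [1]. Poznyak and Najim [19] proposed to solve it on line by reinforcement. Their scheme is stabilized by a regularizing term and uses several tuned sequences, and they report the almost sure order $n^{-1/3}$. Later payoff-based methods also rely on regularization [6], [10], or on a stability assumption on the game [9]. There is a reason for this. With a fixed normalization, the mean dynamics of reinforcement in a zero-sum game is conservative [13], and the process can cycle [18].

The basic rule of Erev and Roth [8] has none of these ingredients. A player selects each option with probability proportional to the total payoff that it has earned. The closest earlier result is due to Beggs [3] (see also [14]). He proved that in constant-sum matrix games the average payoff tends to the value, and that the strategies converge if the equilibrium is unique and either it is pure or the game is $2\times2$.

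This paper determines the almost sure behavior of this rule, applied by both players to their pure policies, for any two ergodic chains and almost every payoff function. The mixtures $p_n,q_n$ converge to an optimal pair $p,q$ (Theorem 7). The main result, Theorem 12, gives the leading term of the error when the equilibrium is not pure. In particular, with probability one,

$$
\lim_{n\to\infty}\ \ln n\,\big[v\,\mathrm{KL}(p\|p_n)+(1-v)\,\mathrm{KL}(q\|q_n)\big]=2v(1-v)\sum_{l=1}^d\big(4+\omega_l^{-2}\big). \tag{1}
$$

Here $v$ is the value, KL is the relative entropy, and the $\omega_l$ are the nonzero singular values of an explicit matrix. So in generic games this rule needs no regularization to converge, but it is logarithmically slow on almost every path. Nothing is claimed for the exceptional null set of payoffs.

There are two main obstacles.

1. The matrix game between pure policies is degenerate. It has a continuum of equilibria as soon as a player randomizes in two states, and its mean dynamics has extra first integrals. Persistent cycles are shown to occur only for a thin set of values of these integrals, and the noise avoids this set.
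2. The equilibrium is not hyperbolic. The nonlinear terms decay as powers of $1/\ln n$, while the remaining noise is of order $n^{-1/2}$. This noise is shown to be sufficient to excite every mode.

The logarithmic martingale argument of Lemma 8 follows [3]. Lemma 11 is in the spirit of Pemantle [17]. Excluding special orbits through their complex points at infinity was suggested by Moeckel's work on Saari's conjecture [16], and the separation of scales in Lemma 10 is a standard device of tropical geometry.

## 2 System Description

The following notation is used for player $k=1,2$:

- $S_k$ and $U_k$ are his finite sets of states and actions;
- $\pi^k(s'\mid s,u)$ are his transition probabilities.

At each stage player $k$ sees his own state $s^k$ and selects an action $u^k$. Given the past and these choices, the two states move independently according to $\pi^1$ and $\pi^2$, and a payoff $\eta\in[0,1]$ is drawn with mean $V(s^1,u^1;s^2,u^2)\in(0,1)$. The first player receives $\eta$ and the second receives $1-\eta$. Bounded zero-sum payoffs take this form after an affine change. The function $V$ is regarded as a matrix.

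**Definition 1** *A **pure policy** of player $k$ is a map $S_k\to U_k$. His chain is **ergodic** if it is irreducible and aperiodic under every pure policy.*

Both chains are assumed to be ergodic. Let $I$ and $J$ be the two sets of pure policies. Let $c^1_i$ and $c^2_j$ be their stationary state-action distributions, and let $C_1,C_2$ be the matrices with these columns. Put

$$A:=C_1^TVC_2. \tag{2}$$

**Lemma 2** *If the policies $i$ and $j$ are used during $n$ consecutive stages, then, whatever the past, the expected mean payoff of these stages is $A_{ij}+O(1/n)$.*

**Proof:** Given their initial states the two chains are independent, and their laws converge geometrically. ■

The convex hull $P_k$ of the columns of $C_k$ is the set of state-action distributions of the randomized stationary policies of player $k$. The policy that corresponds to $c\in P_k$ selects $u$ in state $s$ with probability $c(s,u)/\sum_{u'}c(s,u')$ (Chapter 8 in [20]).

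**Definition 3** *An **equilibrium** is a saddle point $(\bar c^1,\bar c^2)$ of $(c^1)^TVc^2$ on $P_1\times P_2$. Its payoff is denoted by $v$, and $w:=1-v$.*

**Remark 4** *This is the equilibrium in stationary strategies that depend on the player's own state, which is the one sought by the algorithms of [19] and [9]. Strategies that exploit information about the opponent's state are not considered in the chain model.*

## 3 Problem Setting

For a nonempty set $I'\subset I$, let $T(I')$ be the real span of the differences $c^1_i-c^1_{i'}$ with $i,i'\in I'$. Define $T(J')$ for $J'\subset J$ in the same way. Consider the following conditions.

**(G1)** For all nonempty $I'$ and $J'$, the bilinear form $V$ has rank $\min\{\dim T(I'),\dim T(J')\}$ on $T(I')\times T(J')$.

**(G2)** The equilibrium $(\bar c^1,\bar c^2)$ is unique.

Under (G2), the *essential* policies are those in

$$I_*:=\{i:(c^1_i)^TV\bar c^2=v\},\qquad J_*:=\{j:(\bar c^1)^TVc^2_j=v\}.$$

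By strict complementarity [11], the matrix game $A$ has optimal pairs $(p,q)$ whose supports are exactly $I_*$ and $J_*$. Call these pairs *central*. They form a relatively open convex set $\mathcal O$, defined by these supports and the equations $C_1p=\bar c^1$, $C_2q=\bar c^2$.

The form $V$ is nonsingular on $T(I_*)\times T(J_*)$. Indeed, if a nonzero $h\in T(I_*)$ annihilated $T(J_*)$, then $\bar c^1+\epsilon h$ would be optimal for small $\epsilon$, and the same holds for the other player. So the two spaces have a common dimension $d$, and the matrix

$$B_{ij}:=A_{ij}-v=(c^1_i-\bar c^1)^TV(c^2_j-\bar c^2),\qquad i\in I_*,\ j\in J_*, \tag{3}$$

has rank $d$. The equilibrium is a pair of pure policies exactly when $d=0$. For a central pair, write the singular value decomposition

$$\Omega(p,q):=\frac{\operatorname{diag}(p)^{1/2}\,B\,\operatorname{diag}(q)^{1/2}}{\sqrt{vw}}=\sum_{l=1}^d\omega_l\,\mathbf e_l\mathbf f_l^T,\qquad\omega_l>0. \tag{4}$$

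The pair is *nonresonant* if $\omega_1,\dots,\omega_d$ are linearly independent over the rationals.

**(G3)** Some central pair is nonresonant.

**Definition 5** *The payoff $V$ is **generic** if it satisfies (G1), (G2) and (G3).*

**Lemma 6** *For fixed $C_1$ and $C_2$, Lebesgue almost every $V$ is generic.*

**Proof:** Condition (G1) fails only on finitely many proper algebraic subsets.

For fixed $V$, the value of the game $V+h\mathbf 1^T$ is a convex function of the vector $h$, and every optimal $c^1$ is a subgradient. So $c^1$ is unique for almost every $h$. Fubini's theorem and the symmetric argument give (G2).

For $m\in\mathbb Z^d\setminus\{0\}$, let $Q_m$ be the product of the numbers $\sum_l\pm m_l\omega_{\sigma(l)}$ over all signs and all permutations $\sigma$. It is a symmetric polynomial in the $\omega_l^2$, and hence a polynomial in $(p,q)$. Condition (G3) holds if and only if no $Q_m$ vanishes identically on $\mathcal O$.

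Fix $d$ and $m$. The set of payoffs that satisfy (G2), have $\operatorname{rank}B=d$ and have $Q_m\equiv0$ is semialgebraic. It is therefore enough to show that its interior is empty. Add to $V$ a small matrix $\Delta$ with $\Delta\bar c^2=0$ and $(\bar c^1)^T\Delta=0$. This preserves the equilibrium, $v$, $I_*$, $J_*$ and $\mathcal O$. The restriction of $\Delta$ to $T(I_*)\times T(J_*)$ can be arbitrary, because $\bar c^1\notin T(I_*)$ and $\bar c^2\notin T(J_*)$. By (3), the singular values at a given central pair can thus be perturbed freely, and $Q_m$ can be made nonzero there. ■

The problem can now be stated: *for a generic game, decide whether plain reinforcement finds the equilibrium from the realized payoffs alone, and determine its exact almost sure error.*

## 4 Adaptive Strategy

The players keep positive weights $a_n(i)$, $i\in I$, and $b_n(j)$, $j\in J$. The initial weights are arbitrary. Round $n$ proceeds as follows.

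**Step 1.** Draw independently a policy $i_n$ from $p_n:=a_n/\sum_ia_n(i)$ and a policy $j_n$ from $q_n:=b_n/\sum_jb_n(j)$.

**Step 2.** Apply these policies during $n$ stages, and observe the mean payoff $\bar\eta_n$.

**Step 3.** Add $\bar\eta_n$ to the weight of $i_n$, and add $1-\bar\eta_n$ to the weight of $j_n$.

**Step 4.** Increase $n$ and go to Step 1.

Each player stores one weight per pure policy. The current state-action distributions are $c^1_n:=C_1p_n$ and $c^2_n:=C_2q_n$. After $T$ stages, $\ln n=\frac12\ln T+O(1)$.

Let $\mathcal F_n$ be the history before round $n$. The analysis uses only three facts:

- the columns of $C_1$ and $C_2$ in (2) are probability vectors;
- $0<A_{ij}<1$;
- $\bar\eta_n\in[0,1]$ and $E\{\bar\eta_n\mid\mathcal F_n,i_n,j_n\}=A_{i_nj_n}+O(1/n)$.

The total weight of both players is $N_n=n+\text{const}$. Put

$$z_n=(X_n,Y_n):=(a_n,b_n)/N_n,\qquad r_n:=\Sigma X_n,$$

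where $\Sigma X$ denotes the sum of the coordinates of $X$. Let $\varepsilon_n$ be the increment of $(a_n,b_n)$ minus its conditional mean given $\mathcal F_n$. Then

$$z_{n+1}=z_n+\frac{\Phi(z_n)+\varepsilon_n}{n}+O(n^{-2}),\qquad \Phi(z):=\big(p\circ Aq,\ q\circ(\mathbf 1-A^Tp)\big)-z. \tag{5}$$

Here $p=X/\Sigma X$, $q=Y/\Sigma Y$, and $\circ$ is the coordinatewise product. The natural time of (5) is $t=\ln n$.

## 5 Convergence Analysis

Conditions (G1) and (G2) are assumed throughout this section. Fix a central pair $(p^\circ,q^\circ)$ and introduce the Lyapunov function

$$H(z):=\mathrm{KL}\big((vp^\circ,wq^\circ)\,\|\,z\big)\ge0 .$$

The linear relations among the essential policies form the space

$$\mathcal R:=\{(k^1,k^2)\in\mathbb R^{I_*}\times\mathbb R^{J_*}:\ C_1k^1=0,\ C_2k^2=0\}.$$

Every relation satisfies $\Sigma k^1=\Sigma k^2=0$. Let $\Lambda(z)$ be the orthogonal projection onto $\mathcal R$ of the vector $\ln|z|$, taken over the essential coordinates. By (2), $\Lambda$ is a first integral of $\dot z=\Phi(z)$.

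The points $(vp,wq)$ with $(p,q)\in\mathcal O$ are rest points of $\Phi$. They form an open subset of a translate of $\mathcal R$. On this set $\Lambda$ is the gradient of the function $\sum z\ln z$, whose Hessian is positive definite. Hence $\Lambda$ maps these rest points diffeomorphically onto an open subset of $\mathcal R$.

**Theorem 7** *Under (G1) and (G2), for any initial weights, the following holds with probability one: $(p_n,q_n)$ converges to a central pair, $r_n\to v$, and the probabilities of the inessential policies are $O(n^{-\delta})$ for some $\delta>0$. In particular $c^k_n\to\bar c^k$. If (G3) also holds, the limit pair is nonresonant with probability one.*

The proof needs four lemmas. Consider on $\mathbb C^{I_*}\times\mathbb C^{J_*}$ the system

$$\dot X=X\circ BY,\qquad\dot Y=-Y\circ B^TX, \tag{6}$$

with complex time. Call a point *moving* if it is not a rest point of (6). Call it *balanced* if $\Sigma X$, and hence also $\Sigma Y$, is constant along the solution through it. The balanced points are the common zeros of all the time derivatives of $\Sigma X$. So they form an invariant algebraic cone.

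**Lemma 8** *With probability one, $r_n\to v$, the inessential coordinates of $z_n$ tend to zero, the essential ones stay away from zero, and $\Lambda(z_n)$ has a limit $\Lambda_\infty$. Moreover, every limit point of $(z_n)$ is balanced.*

**Proof:** By the strong law for martingales, $r_n$ stays away from $0$ and $1$. Fix $i$ and put $\delta_m:=a_{m+1}(i)/a_m(i)-1$. Since the increments of the weights lie in $[0,1]$,

$$\delta_m^2\le\Big(1+\frac1{a_1(i)}\Big)\Big(\frac1{a_m(i)}-\frac1{a_{m+1}(i)}\Big).$$

So $\sum\delta_m^2$ is bounded by a constant. It follows that the series $\sum(\delta_m-\ln(1+\delta_m))$ and $\sum(\delta_m-E\{\delta_m\mid\mathcal F_m\})$ converge. Also

$$E\{\delta_m\mid\mathcal F_m\}=\frac{(Aq_m)_i+O(1/m)}{N_mr_m}.$$

The same argument applies to the second player. Therefore the sequences

$$\ln X_n(i)-\sum_{m<n}\frac1m\Big[\frac{(Aq_m)_i}{r_m}-1\Big],\qquad \ln Y_n(j)-\sum_{m<n}\frac1m\Big[\frac{1-(A^Tp_m)_j}{1-r_m}-1\Big] \tag{7}$$

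converge. The relations in $\mathcal R$ annihilate the brackets, so $\Lambda(z_n)$ converges.

By (7), $H(z_n)+\sum_{m<n}D_m/m$ also converges, where

$$D_m=\frac{(r_m-v)^2}{r_m(1-r_m)}+\frac{v\,(p^{\circ T}Aq_m-v)}{r_m}+\frac{w\,(v-p_m^TAq^\circ)}{1-r_m}.$$

All three terms are nonnegative. Hence $H(z_n)$ is bounded, which keeps the essential coordinates away from zero, and $\sum D_m/m<\infty$. Since $D_{m+1}-D_m=O(1/m)$, this gives $D_m\to0$. Thus $r_m\to v$ and the inessential coordinates vanish in the limit.

The limit set of the recursion (5) is invariant under $\dot z=\Phi(z)$ [4]. On this set $\Sigma X=v$ and $\Sigma Y=w$, and $\Phi$ equals the field (6) divided by $vw$. So its points are balanced. ■

For $\kappa>0$, call $X\in\mathbb C^{I_*}$ *$\kappa$-free* (of cancellation) if

$$\|C_1X'\|\ge\kappa\|X'\|\quad\text{whenever}\quad|X'_i|=|X_i|\exp(\theta^Tc^1_i)\ \text{ for all $i$ and some real }\theta .$$

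Define the same notion for $Y$. The points with both parts $\kappa$-free form a closed cone $\mathcal K_\kappa$, which is invariant under (6). The following fact and its symmetric version will be used twice.

$(*)$ *Let $X\neq0$ be $\kappa$-free, with support $I'$ and $\Sigma X=0$. If $\dim T(I')\le\dim T(J')$, then $B^TX$ does not vanish identically on $J'$.*

Indeed, $C_1X$ is a nonzero vector of the complexification of $T(I')$, and $(B^TX)_j=(C_1X)^TVc^2_j$. So $(*)$ follows from (G1).

**Lemma 9** *The cone $\mathcal K_\kappa$ contains no moving balanced point that either has no zero coordinate or satisfies $\Sigma X=\Sigma Y=0$.*

**Proof:** Suppose that such points exist. Choose one, $(X^0,Y^0)$, whose supports $I',J'$ minimize $\min\{\dim T(I'),\dim T(J')\}$. Let $\mathcal L$ be the set of balanced points that have the same supports and the same two sums, and that satisfy

$$\ln\frac{|X_i|}{|X^0_i|}=(c^1_i)^TVh\quad(i\in I'),\qquad\ln\frac{|Y_j|}{|Y^0_j|}=g^TVc^2_j\quad(j\in J')$$

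for some $h\in T(J')$ and $g\in T(I')$. Then $\mathcal L\subset\mathcal K_\kappa$.

The set $\mathcal L$ is invariant under (6). Indeed,

$$(BY)_i=(c^1_i)^TV\big(C_2Y-(\Sigma Y)\bar c^2\big),$$

and in both cases of the lemma the last factor lies in the complexification of $T(J')$. The equation for $Y$ is treated in the same way.

*1) The set $\mathcal L$ is unbounded.* Let $F$ be the vector field (6), and put

$$\Psi(z):=(1+\|z\|^2)\,\|F(z)\|^2\prod_{i\in I'}|X_i|\prod_{j\in J'}|Y_j|.$$

If $\mathcal L$ were bounded, $\Psi$ would attain a positive maximum on its closure. The maximizer would be a moving point of $\mathcal L$. Along the complex solution through it, $\ln(1+\|z\|^2)$ is strictly subharmonic, and the logarithms of the other factors are subharmonic. This excludes a maximum.

*2) Dimensions drop at infinity.* Let $z^n\in\mathcal L$ satisfy $\|z^n\|\to\infty$ and $z^n/\|z^n\|\to(X',Y')$. The limit is balanced, belongs to $\mathcal K_\kappa$, and has $\Sigma X'=\Sigma Y'=0$.

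Suppose that $X'\ne0$, and let $I''$ be its support. The vectors $h^n$ associated with $z^n$ tend to infinity, while $(c^1_i-c^1_{i'})^TVh^n$ stays bounded for $i,i'\in I''$. A limit of $h^n/\|h^n\|$ is therefore a nonzero vector of $T(J')$ annihilated by $T(I'')$. By (G1),

$$\dim T(I'')<\dim T(J').$$

Likewise, if $Y'\neq0$ has support $J''$, then $\dim T(J'')<\dim T(I')$.

*3) The sequence can be chosen with $X'\ne0$ and $Y'\ne0$.* The set $\mathcal L$ is definable in the real field expanded by all real power functions. This structure is o-minimal, and every definable function of one variable that is not eventually zero is asymptotic to a nonzero constant times a power [15]. By definable choice there is a curve $z(s)\in\mathcal L$ with $\|z(s)\|=s\to\infty$, along which $z(s)/s$ converges and the modulus of each nonzero coordinate has such an asymptotic form.

If both parts of the limit are nonzero, there is nothing to prove. By symmetry, assume that the limit is $(X',0)$. Then $|Y_j(s)|/s\asymp s^{-e_j}$ with $e_j>0$ for $j\in J'$. By 2) and $(*)$, the vector $\mu:=-B^TX'$ does not vanish identically on $J'$. Choose a complex number $\varsigma$ of modulus one such that $\operatorname{Re}(\varsigma\mu_j)\ne0$ whenever $\mu_j\ne0$, and $\operatorname{Re}(\varsigma\mu_{j_0})>0$ for some $j_0\in J'$.

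Follow the solution from $z(s)/s$ at the times $\varsigma\tau$, $\tau\ge0$. Stop as soon as

$$\|Y\|=\epsilon,\qquad\text{or}\qquad\|X-X'\|=\delta,\qquad\text{or}\qquad\tau=\frac{4e_{j_0}\ln s}{\operatorname{Re}(\varsigma\mu_{j_0})}.$$

Take $\delta$ small. If $\mu_j\ne0$, then $|Y_j|$ varies monotonically, at an exponential rate of at least $|\operatorname{Re}(\varsigma\mu_j)|/2$. If $\mu_j=0$, its rate is $O(\delta)$, so $|Y_j|$ remains $O(s^{-e_j/2})$. Hence $\int\|Y\|\,d\tau=O(\epsilon)+o(1)$, and the same bound holds for $\|X-X'\|$.

For $\epsilon\ll\delta$ and large $s$, this excludes the second stopping condition. The third is excluded by the growth of $|Y_{j_0}|$. So the solution stops with $\|Y\|=\epsilon$ and with $X$ close to $X'$. The system (6) is homogeneous, so the end point multiplied by $s$ belongs to $\mathcal L$. A subsequence of these points has the required property.

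*4) Conclusion.* The limit $(X',Y')$ obtained in 3) is moving, by $(*)$ applied to the part with the smaller dimension. By 2), it contradicts the minimal choice of $(X^0,Y^0)$. ■

If $\mathcal R\neq\{0\}$, a positive point need not belong to any $\mathcal K_\kappa$. The next lemma deals with this difficulty. A subset of $\mathcal R$ is called *thin* if it is covered by countably many smooth hypersurfaces. If $\mathcal R=\{0\}$, only the empty set is thin.

**Lemma 10** *The image under $\Lambda$ of the set of positive moving balanced points is thin.*

**Proof:** Let $\nu:=\dim\mathcal R$. If $\nu=0$, all points belong to $\mathcal K_\kappa$ for small $\kappa$, and Lemma 9 applies. Let $\nu\ge1$.

The set in question is semialgebraic, and $d\Lambda$ is rational on it. So the set is a finite union of connected semialgebraic analytic manifolds, on each of which $\Lambda$ has constant rank [5]. If all these ranks are less than $\nu$, the image is thin.

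Suppose otherwise. Then the set contains a manifold of the same kind, of dimension $\nu$, on which the form

$$\vartheta:=(k_1^Td\ln z)\wedge\dots\wedge(k_\nu^Td\ln z)$$

is nonzero. Here $k_1,\dots,k_\nu$ is a basis of $\mathcal R$. The complex Zariski closure of this manifold is irreducible, has dimension $\nu$, and consists of balanced points. By resolution of singularities [12], it has a dense open subset of the form $U=W\setminus\Delta$, where $W$ is smooth and projective and $\Delta$ is a divisor with simple normal crossings. The set $U$ can be taken to consist of moving points with no zero coordinate.

*1) Some $\nu$-fold residue of $\vartheta$ is nonzero.* This is a known property of logarithmic forms, and the proof is recalled. The claim is that a top-degree form vanishes if it is a real linear combination of forms $d\ln f_1\wedge\dots\wedge d\ln f_\nu$, with the $f_l$ regular and invertible on $U$, and all its $\nu$-fold residues are zero. In dimension zero this is trivial.

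Take a component of $\Delta$. By a unimodular multiplicative change of the $f_l$, one can assume in each term that only $f_1$ has nonzero order along this component. The residue along the component is therefore a form of the same kind, and it vanishes by induction on the dimension. So the form $\vartheta$ is holomorphic on $W$.

Its periods on $U$ belong to $(2\pi\mathrm i)^\nu\mathbb R$. Hence the class of $\bar\vartheta-(-1)^\nu\vartheta$ lies in the kernel of $H^\nu(W)\to H^\nu(U)$. This kernel is spanned by the Gysin images from the components of $\Delta$ (Corollary 8.2.8 in [7]), and these have no part of Hodge type $(\nu,0)$. Thus $\vartheta=0$, which proves the claim.

*2) The set $U$ meets some $\mathcal K_\kappa$.* Take a point where $\nu$ components of $\Delta$ meet and the residue is nonzero. Let $x_1,\dots,x_\nu$ be local equations of these components. Each coordinate of $z$ is a Laurent monomial in $x$ times a unit. Hence $\Lambda$ is, up to a bounded term, a linear function of $(\ln|x_1|,\dots,\ln|x_\nu|)$. This linear function is invertible, since its determinant is a nonzero multiple of the residue. So $\Lambda(U)$ comes within a bounded distance of every point of an open cone.

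Up to scaling, there are finitely many nonzero relations $k\in\mathcal R$ with minimal support. There is therefore a point $z=(X,Y)\in U$ at which all the numbers $\big|k^T\ln|z|\big|/\|k\|_1$, for these $k$, exceed any prescribed level $\ln(1/\epsilon)$.

Let $X'$ be related to $X$ as in the definition of $\kappa$-free. Passing from $X$ to $X'$ does not change these numbers. Since relations have zero sum, the set $\{i:|X_i'|\ge\epsilon\max_{i'}|X'_{i'}|\}$ supports no nonzero relation. The corresponding columns of $C_1$ are thus linearly independent. For small $\epsilon$ this gives $\|C_1X'\|\ge\kappa\|X'\|$, with $\kappa>0$ independent of $X'$. The same holds for $Y$. So $z\in\mathcal K_\kappa$, which contradicts Lemma 9. ■

The next step is to show that the future noise cannot be predicted. Let $g$ be a vector that takes a nonnegative and a nonpositive value on each of $I_*$ and $J_*$, and let $g_*$ be its essential part. With probability one there is $c>0$ such that, for all large $m$ and all such $g$,

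$$\operatorname{Var}\{g^T\varepsilon_m\mid\mathcal F_m\}\ge c\,\|g_*\|^2. \tag{8}$$

Indeed, $g^T\varepsilon_m$ is the centered version of $\bar\eta_mg_{i_m}+(1-\bar\eta_m)g_{j_m}$. Compare the essential pair $(i,j)$ that maximizes both $g_i$ and $g_j$ with the one that minimizes both. Since $0<A_{ij}<1$, the conditional means at these two pairs differ by at least a constant times $\|g_*\|$. By Lemma 8, both pairs have probabilities bounded away from zero.

**Lemma 11** *Let $g_{n,m}$, $m\ge n$, be $\mathcal F_m$-measurable vectors, and let $x_n$ be $\mathcal F_n$-measurable numbers. Let $\mathcal E$ be an event on which, for some finite $K$ and all large $n$,*

$$\|g_{n,m}\|\le K(m/n)^{1/4}\quad(m\ge n),\qquad\operatorname{Var}\{g_{n,m}^T\varepsilon_m\mid\mathcal F_m\}\ge1/K\quad(n\le m\le2n).$$

*Then the relation*

$$M_n:=\sum_{m\ge n}\frac{g_{n,m}^T\varepsilon_m}{m}=x_n+o(n^{-1/2})$$

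*fails almost surely on $\mathcal E$.*

**Proof:** It is enough to consider a fixed integer $K$. Whenever one of the bounds fails, replace $g_{n,m}^T\varepsilon_m$ by an independent random sign, which is added to the filtration. For large $n$ this changes nothing on $\mathcal E$.

Given $\mathcal F_n$, the variable $\sqrt n\,M_n$ now has mean zero and variance bounded below. Its fourth moment is bounded above, by Burkholder's inequality. The Paley–Zygmund inequality gives a constant $\delta>0$ such that

$$P\{\sqrt n\,|M_n-x_n|>\delta\mid\mathcal F_n\}\ge\delta .$$

So the event that $\sqrt n\,|M_n-x_n|\le\delta$ for all $n\ge n_0$ has conditional probability at most $1-\delta$ given each $\mathcal F_n$, $n\geq n_0$. By Lévy's zero-one law it is null. ■

**Proof of Theorem 7:** First, $\Lambda_\infty$ belongs to a given thin set with probability zero. It is enough to consider a set $\{h=0,\ \nabla h\ne0\}$ with $h$ smooth. Since $h\circ\Lambda$ is a first integral, (5) and Taylor's formula give

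$$h(\Lambda_\infty)-h(\Lambda(z_n))=\sum_{m\ge n}\frac{\nabla(h\circ\Lambda)(z_m)^T\varepsilon_m}{m}+O(1/n).$$

The gradient is a relation divided coordinatewise by $z_m$, so (8) applies to it. On the event that $h(\Lambda_\infty)=0$ and $\nabla h(\Lambda_\infty)\ne0$, the last display is the relation excluded by Lemma 11. So this event is null.

By Lemmas 8 and 10, with probability one no limit point $(X,Y)$ is moving. Thus $BY=0$ and $B^TX=0$. Since $V$ is nonsingular on $T(I_*)\times T(J_*)$, (3) gives $C_1X=v\bar c^1$ and $C_2Y=w\bar c^2$. So every limit point has the form $(vp,wq)$ with $(p,q)$ central. At most one such point has $\Lambda=\Lambda_\infty$, and hence $z_n$ converges.

For an inessential policy, the bracket in (7) has a negative limit. This gives the bound $O(n^{-\delta})$. Finally, under (G3) the resonant pairs lie in the zero sets of the nonzero polynomials $Q_m$, and these correspond to a thin subset of $\mathcal R$. ■

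The exact form of the error is given by the next theorem. Vectors indexed by $I_*$ or $J_*$ are extended by zero.

**Theorem 12** *Let $V$ be generic and $d\ge1$. Let $(p,q)$ be the limit in Theorem 7, and let $\omega_l,\mathbf e_l,\mathbf f_l$ be defined by (4). With probability one there are real numbers $\chi_l$ and $\varphi_l$ such that, with*

$$\psi_l(n):=\omega_l\ln n+\chi_l\ln\ln n+\varphi_l,$$

*one has*

$$
\begin{aligned}
\sqrt{\ln n}\,(p_n-p)&=2\sqrt w\sum_{l=1}^d\sqrt{4+\omega_l^{-2}}\ \cos\psi_l(n)\ \big(\sqrt p\circ\mathbf e_l\big)+o(1),\\
\sqrt{\ln n}\,(q_n-q)&=-2\sqrt v\sum_{l=1}^d\sqrt{4+\omega_l^{-2}}\ \sin\psi_l(n)\ \big(\sqrt q\circ\mathbf f_l\big)+o(1).
\end{aligned} \tag{9}
$$

**Proof:** Fix a rest point $\bar z$ that corresponds to a nonresonant central pair. It is enough to prove (9) on the event that $z_\infty:=\lim z_n$ lies in a sufficiently small neighborhood of $\bar z$. Indeed, countably many of these neighborhoods cover the nonresonant rest points.

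*1) Normal form.* At a rest point $(vp,wq)$, the derivative of $\Phi$ is block triangular. The inessential coordinates contribute negative eigenvalues. In the essential subspace, the vectors $(p,0)$ and $(0,q)$ have eigenvalue $-1$, and $\mathcal R$ has eigenvalue $0$. The remaining $2d$ directions are the variations

$$\delta p=\frac1{\sqrt v}\sum_l\alpha_l\,\sqrt p\circ\mathbf e_l,\qquad\delta q=\frac1{\sqrt w}\sum_l\beta_l\,\sqrt q\circ\mathbf f_l. \tag{10}$$

They satisfy $\delta\dot p=p\circ B\delta q/v$ and $\delta\dot q=-q\circ B^T\delta p/w$, that is, $\dot\alpha_l=\omega_l\beta_l$ and $\dot\beta_l=-\omega_l\alpha_l$. So $\zeta_l:=\alpha_l-\mathrm i\beta_l$ has eigenvalue $\mathrm i\omega_l$.

Near $\bar z$, use the coordinates $y=(\lambda,\zeta,\sigma)$. Here $\lambda=\Lambda(z)$, the rest points are given by $\zeta=\sigma=0$, and $\sigma$ collects the stable directions. For any integer $L\geq3$, the Poincaré–Dulac procedure [2] gives a change of $(\zeta,\sigma)$, tangent to the identity and smooth in $\lambda$, after which the mean dynamics is

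$$\dot\lambda=0,\qquad\dot\zeta_l=\zeta_l\,G_l(\lambda,|\zeta_1|^2,\dots,|\zeta_d|^2)+O_{2L},\qquad\dot\sigma=S(y)\sigma+O_{2L}. \tag{11}$$

The symbol $O_{2L}$ denotes smooth functions that vanish to order $2L$ at $\zeta=\sigma=0$, and $G_l(\lambda,0)=\mathrm i\omega_l(\lambda)$.

All the removed terms are nonresonant at $\bar z$, and hence nearby. For the terms containing $\sigma$ in the equation for $\zeta$, and the terms free of $\sigma$ in the equation for $\sigma$, this follows by comparing real parts. For the other terms it follows from the independence of the $\omega_l$. Choose the scalar product on the stable directions so that the symmetric part of $S$ is negative definite near $\bar z$.

*2) The damping coefficient.* Put $\gamma_l:=4vw(4+\omega_l^{-2})$. The claim is that

$$\operatorname{Re}G_l=-\frac{|\zeta_l|^2}{2\gamma_l}+O(\|\zeta\|^4). \tag{12}$$

The formal center manifold lies in the invariant set where the inessential coordinates vanish and $\Sigma X+\Sigma Y=1$. On this set, let $p',q'$ be the current mixtures, and put $\rho:=\Sigma X-v$ and $\xi:=p'^TBq'$. Then

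$$\dot p'=\frac{p'\circ(Bq'-\xi\mathbf 1)}{v+\rho},\qquad\dot q'=-\frac{q'\circ(B^Tp'-\xi\mathbf 1)}{w-\rho},\qquad\dot\rho=\xi-\rho .$$

The quadratic part of $\xi$ is $\sum_l\xi_l$, where $\xi_l:=\omega_l\alpha_l\beta_l$. Along the linear flow, $\xi_l$ oscillates with frequency $2\omega_l$. So on the center manifold $\rho=\rho_2+O(\|\zeta\|^3)$, where

$$\rho_2=\sum_l\frac{\xi_l-\dot\xi_l}{1+4\omega_l^2}$$

and the derivative is taken along the linear flow.

Up to order three, the reduced field is therefore the sum of two parts. The first is obtained by setting $\rho=0$. It is the zero-sum replicator field, which is Hamiltonian on each level set of $\Lambda$ in logarithmic coordinates [13]. Its Birkhoff normal form contributes only to $\operatorname{Im}G_l$. The second part is the cubic field

$$\dot\alpha_l=-\rho_2\,\omega_l\beta_l/v,\qquad\dot\beta_l=-\rho_2\,\omega_l\alpha_l/w .$$

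There are no quadratic resonances, so the cubic normal form is unique, and this part contributes its average over the phases. It changes $|\zeta_l|^2$ at the rate $-2\xi_l\rho_2/(vw)$. The average of $\xi_l^2$ is $\omega_l^2|\zeta_l|^4/8$, and all the other products have average zero. The averaged rate is thus

$$-\frac{\omega_l^2|\zeta_l|^4}{4vw(1+4\omega_l^2)}=-\frac{|\zeta_l|^4}{\gamma_l},$$

which proves (12).

Let $\Gamma:=\sum_l\gamma_l$, evaluated at $\bar z$. For large $t$, consider the region

$$\|\zeta\|^2\le4\Gamma/t,\qquad\|\sigma\|\le2t^{-2}. \tag{13}$$

In this region $|\operatorname{Re}G_l|\le K/t$, and the symmetric part of the Jacobian of (11) with respect to $(\zeta,\sigma)$ is at most $K/t$. The constant $K\geq1$ depends only on $\Gamma$ and on the cubic terms, and not on $L$. Now fix $L>2K+8$.

*3) A dichotomy for each mode.* Extend the coordinate map to a smooth map with compact support, and let $y_n$ be the image of $z_n$. For large $n$, the sequence $y_n$ satisfies a recursion of the form (5). Its field is (11), and its noise $\tilde\varepsilon_n$ is $\varepsilon_n$ multiplied by the derivative of the map at $z_n$. By Azuma's inequality and the Borel–Cantelli lemma,

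$$\Theta_n:=\sum_{m\ge n}\tilde\varepsilon_m/m=O(n^{-1/2}\ln n).$$

Let $y(t)$ be the piecewise linear function that equals $y_n+\Theta_n$ at $t=\ln n$. It solves (11) up to an error $O(te^{-t/2})$. In particular, $\lambda(t)$ converges exponentially fast.

The function $Q:=\|\zeta\|^2+\|\sigma\|^2$ tends to zero. By (12) and the Cauchy–Schwarz inequality,

$$\dot Q\le-\frac{Q^2}{2\Gamma}+O(e^{-t/3})$$

for large $t$. Hence $Q\le3\Gamma/t$ eventually, and the equation for $\sigma$ then gives $\sigma=O(t^{-L})$. Consequently

$$\frac{d|\zeta_l|}{dt}=|\zeta_l|\Big(-\frac{|\zeta_l|^2}{2\gamma_l}+O(t^{-2})\Big)+O(t^{-L}),$$

where $\gamma_l$ is now evaluated at $z_\infty$. Since $L-2>K$, the inequality $|\zeta_l|\ge t^{2-L}$ persists once it holds at a sufficiently late time. So for each $l$, one of the following holds for all large $t$:

$$\text{(a)}\quad|\zeta_l|\ge t^{2-L},\qquad\qquad\text{(b)}\quad|\zeta_l|<t^{2-L}.$$

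In case (a),

$$\frac d{dt}|\zeta_l|^{-2}=\frac1{\gamma_l}+O(t^{-2})\,|\zeta_l|^{-2},$$

and therefore

$$|\zeta_l|^2=\gamma_l/t+O(t^{-2}\ln t). \tag{14}$$

*4) Case (b) has probability zero.* Fix $l$ and work on the event that (b) holds. For large $n$, let $\hat y(t)$ be the exact solution of (11) with $\hat y(\ln n)=y_n$. It is $\mathcal F_n$-measurable. Put $t_*:=n^{1/(2K+12)}$.

As long as $\|y-\hat y\|\le t^{-2}$, both curves satisfy (13). Their $\lambda$ components differ by $O(n^{-1/2}\ln n)$. The difference $Z$ of their other components has initial size $O(n^{-1/2}\ln n)$ and satisfies

$$\frac{d\|Z\|}{dt}\le\frac Kt\|Z\|+O(n^{-1/2}\ln n).$$

Gronwall's inequality gives

$$\|y(t)-\hat y(t)\|\le n^{-1/2}t^{K+3}. \tag{15}$$

For $t\le t_*$ the right side is at most $t^{-3}$. So (15) holds on the whole interval $[\ln n,t_*]$.

Let $m_*:=\lfloor e^{t_*}\rfloor$. For $n\le m\le m_*$, define

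$$\Delta_m:=\zeta_{l,m}-\hat\zeta_l(\ln m),\qquad\Pi_m:=\exp\Big(-\int_{\ln n}^{\ln m}G_l(\hat y(t))\,dt\Big).$$

If $\hat y$ leaves the region (13) before time $t_*$, put $\Pi_m:=0$ instead. The $\Pi_m$ are $\mathcal F_n$-measurable. On the event considered,

$$\big|\ln|\Pi_m|\big|\le K\ln(\ln m/\ln n).$$

Hence $|\Pi_m|\le(m/n)^{1/4}$ for large $n$, and $|\Pi_m|\to1$ uniformly for $m\le2n$.

Write

$$\zeta_lG_l(y)-\hat\zeta_lG_l(\hat y)=(\zeta_l-\hat\zeta_l)\,G_l(\hat y)+\zeta_l\,\big(G_l(y)-G_l(\hat y)\big).$$

By (b), the last term is $O(t^{2-L})\|y-\hat y\|$. The difference of the remainders in (11) obeys the same bound. With $t=\ln m$, (15) now gives

$$\Pi_{m+1}\Delta_{m+1}-\Pi_m\Delta_m=\frac{\Pi_m}{m}\Big[\nabla\zeta_l(z_m)^T\varepsilon_m+O\big(n^{-1/2}t^{K+5-L}\big)+O(1/m)\Big].$$

Sum this over $n\le m<m_*$, and note that $\Delta_n=0$. Since $|\Pi_m|\le t^K$ and $L>2K+8$, the error terms add up to $o(n^{-1/2})$. By (b),

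$$\Pi_{m_*}\zeta_{l,m_*}=O(t_*^{K+2-L})=o(n^{-1/2}).$$

Therefore

$$\sum_{n\le m<m_*}\frac{\Pi_m\,\nabla\zeta_l(z_m)^T\varepsilon_m}{m}=-\Pi_{m_*}\hat\zeta_l(\ln m_*)+o(n^{-1/2}).$$

The leading term on the right is $\mathcal F_n$-measurable. Take real parts, and put $g_{n,m}:=\operatorname{Re}(\Pi_m\nabla\zeta_l(z_m))$ for $m<m_*$ and $g_{n,m}:=0$ afterwards.

The differential of $\zeta_l$ at $z_\infty$ annihilates the stable vectors $(p,0)$ and $(0,q)$, and it maps the essential subspace onto $\mathbb C$. So, for $m\le2n$, the vector $g_{n,m}$ is within $o(1)$ of a vector to which (8) applies and whose essential part is bounded away from zero. The hypotheses of Lemma 11 hold, and the event (b) is null.

*5) Conclusion.* With probability one, (a) and (14) hold for every $l$. The imaginary part of (11) then gives

$$\frac{d}{dt}\arg\zeta_l=\omega_l+\frac{\chi_l}{t}+O(t^{-2}\ln t)$$

for some number $\chi_l$. Hence $\zeta_{l,n}=\sqrt{\gamma_l/\ln n}\,\big(e^{\mathrm i\psi_l(n)}+o(1)\big)$. The differences $p_n-p$ and $q_n-q$ are given by (10) up to $O(1/\ln n)$. This is (9). ■

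The resulting convergence rates are collected in the next corollary.

**Corollary 13** *Let $V$ be generic and $d\ge1$. With probability one:*

1. *the limit (1) holds;*
2. *the squared error $W_n:=\sum_{k=1}^2\|c^k_n-\bar c^k\|^2$ satisfies*
$$0<\liminf_{n\to\infty}W_n\ln n\le\limsup_{n\to\infty}W_n\ln n<\infty;$$
3. *the mean payoff over the rounds satisfies*
$$\limsup_{n\to\infty}\ \ln n\ \Big|\frac1n\sum_{m=1}^n\bar\eta_m-v\Big|=2vw\sum_{l=1}^d\sqrt{4+\omega_l^{-2}} .$$

**Proof:** By Theorem 7, the inessential policies are negligible at the order $1/\ln n$. A second-order expansion shows that the bracket in (1) equals $\frac12\|\zeta_n\|^2+o(1/\ln n)$. This proves 1.

If $C_1k=0$ with $k$ supported on $I_*$, then $k/\sqrt p$ is orthogonal to every $\mathbf e_l$. So $C_1$ is injective on the span of the vectors $\sqrt p\circ\mathbf e_l$. The same holds for $C_2$, and 2 follows from (9).

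Up to $O(n^{-1/3})$, the mean in 3 equals the mean of $p_m^TAq_m$. By (9),

$$p_m^TAq_m-v=-\frac1{2\ln m}\Big(\sum_l\omega_l\gamma_l\sin2\psi_l(m)+o(1)\Big).$$

Averaging over $m\le n$ shifts the $l$-th phase by a constant and divides its amplitude by $|1+2\mathrm i\omega_l|$. By Kronecker's theorem, the vector of phases returns arbitrarily close to every point of the torus. This proves 3. ■

The theorems also cover games in which the players influence each other's observations. Consider a game with a fixed finite number of stages. At each stage each player receives a private signal and then selects an action, both from fixed finite sets. The law of the pair of signals may depend on all the earlier signals and actions, but it is assumed to have full support. The terminal payoff lies in $[0,1]$, and its mean is a function of the two private histories, with values in $(0,1)$. Matrix games and Bayesian games with a prior of full support are special cases.

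**Corollary 14** *Let such a game be played once in each round, and let both players reinforce their pure strategies. Then, for almost every mean terminal payoff, the conclusions of Theorem 7 hold. If $d\geq1$, so do those of Theorem 12 and Corollary 13. In a matrix game, the frequencies and amplitudes in (9) are deterministic and depend only on the mean payoffs.*

**Proof:** For a pure strategy, take as column of $C_k$ the uniform distribution on the terminal private histories consistent with it. There is one such history for each sequence of own signals. Then (2) holds, where each entry of $V$ is the corresponding mean terminal payoff multiplied by a fixed positive number. The three facts listed in Section 4 are satisfied, and Lemma 6 applies. In a matrix game $C_1$ and $C_2$ are identity matrices, so there is only one central pair. ■

For example, take matching pennies with mean payoffs $3/4$ and $1/4$. This game is generic, with $v=w=1/2$, $d=1$ and $\omega_1=1/2$. For all initial weights and every admissible law of the payoff noise,

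$$\ln n\,\Big[\big(p_n(1)-\tfrac12\big)^2+\big(q_n(1)-\tfrac12\big)^2\Big]\to4\qquad\text{with probability one.}$$
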